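\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Priced Index Policy for Multichannel Scheduling with Large Batches Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $N$ slotted queues that share $M$ channels. A scheduled class-$k$ queue sends up to $R_k$ packets, its arrivals are uniform on $\{0,\dots,R_k-1\}$, and each of its packets costs $a_k$ per slot. The average-cost Whittle index of a queue holding a full batch is known to be infinite, so the Whittle policy serves such queues first. We ask whether this priority is right. We work in the regime where the number of spare channels is asymptotic to $\delta N^{1/3}$ with $\delta>0$, the batch sizes grow faster than $N^{1/3}$, and the class proportions and batch weights $a_kR_k$ are fixed. There we determine the optimal cost up to $o(N^{2/3})$ and show that it exceeds the Lagrangian bound by order $N^{2/3}$. It is attained, to this accuracy, by an index policy that charges a workload-dependent price for unused batch capacity. With equal batch weights, this policy is the Whittle policy with ties broken by length in batches, and the probability that some full batch waits has an explicit limit in $(0,1)$. With unequal batch weights, every policy that uses all channels and serves full batches first loses at least order $N^{2/3}$. This includes the Whittle policy under any tie-breaking rule.
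\end{abstract}

\section{Introduction}
Sharing a pool of channels among many queues so as to keep delays small is a basic problem in wireless networks. It is a restless bandit problem, and the usual approach is to relax the channel constraint and rank the users by their Whittle indices \cite{whittle}. Kriouile, Larranaga and Assaad \cite{source} carried this out for queues that are served in batches and have infinite buffers. With discount factor $\beta$, they found that every state holding a full batch has index $a_kR_k\beta/(1-\beta)$, which diverges as $\beta\to1$. Their average-cost policy therefore serves a full batch of the cheapest class before an almost full batch of the most expensive class.

In this paper, we ask whether a full batch deserves this absolute priority. The question matters near capacity, where there are often more full batches than channels. The following rough calculation locates that range for large batches. Serving the $F$ queues that are closest to holding a full batch wastes about $F^2/(2N)$ channels. Hence $\Delta$ spare channels pay for about $\sqrt{N\Delta}$ early services per slot. This margin must absorb workload fluctuations of order $N/\Delta$, and the two quantities are comparable when $\Delta$ is of order $N^{1/3}$.

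We solve the scheduling problem asymptotically in this window, for batch sizes much larger than $N^{1/3}$. Theorem~\ref{th:opt} gives the optimal cost up to $o(N^{2/3})$ and a policy that attains it. Theorem~\ref{th:equal} shows that absolute priority is right at this order when the products $a_kR_k$ are equal, and gives a cube-root rule for the number of spare channels. Theorem~\ref{th:ff} shows that it is wrong in every other case. When one class is cheap, the priority itself accounts for almost all of the distance between the Whittle policy and the Lagrangian bound.

\subsection{Related Work}
The closest works are \cite{source}, where the policy is compared numerically with the Lagrangian bound, and \cite{kriouile}, where its finite-buffer version is shown to be asymptotically optimal for fixed rates and a fixed ratio $M/N$. Both concern the term of order $N$ in the total cost.

For general restless bandits, Weber and Weiss \cite{weber} proved asymptotic optimality under a global attractor condition. Under non-degeneracy and stability conditions the gap is exponentially small \cite{gast,hong24}, and a gap of $O(1/N)$ per arm is now known with several constraints \cite{hong26}. These results fix a finite-state arm and show that the relaxation is nearly tight. Yan, Wang and Ying \cite{yan} go beyond the relaxation with a Gaussian approximation, over a fixed finite horizon. None of these results covers our setting, in which the queues are unbounded, the load tends to capacity, and the relaxation is off by order $N^{-1/3}$ per user.

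In queueing theory, the classical many-server window has width $\sqrt N$ \cite{halfin}, and scheduling in it leads to diffusion control \cite{atar}. Other exponents arise in other models, such as $2/3$ in spatial service systems \cite{besbes}. For symmetric queues with one exponential batch server, serving the longest queue maximizes throughput \cite{xia}. We know of no earlier second-order result for the present model.

We borrow three ideas. Our price solves a one-dimensional drift control equation, of the general kind studied in \cite{ata}. Our steady-state estimates follow the drift method \cite{eryilmaz}. Finally, the independence of successive residues of a sum of uniform digits is the basis of the theory of carries \cite{borodin}. Here it holds under every scheduling policy, which is what lets us bound all policies at once.

Section~\ref{sec:model} presents the model. Section~\ref{sec:relax} introduces the workload and evaluates the relaxed problem. Section~\ref{sec:index} contains the new policy and the main results, and Section~\ref{sec:num} evaluates the cube-root rule. Most proofs are in the appendices.

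\section{System Model}\label{sec:model}
\subsection{System model description}
The model is that of \cite{source}. There are $K$ classes, and class $k$ has $\gamma_kN$ users with rate $R_k\ge2$ and packet weight $a_k>0$. Its \emph{batch weight} is $c_k=a_kR_k$, and we order the classes so that $c_1\le\dots\le c_K$. The subscript $i$ always denotes a user, who inherits the parameters of its class.

We measure the queue length $q_i(t)$ in batches, $x_i(t)=q_i(t)/R_i$. With $s_i(t)\in\{0,1\}$ the scheduling decision,
\[
y_i(t)=(x_i(t)-s_i(t))^+,\qquad x_i(t+1)=y_i(t)+U_i(t+1).
\]
The arrivals $U_i(t)$ are independent and uniform on the grid $\{0,1/R_i,\dots,1-1/R_i\}$. Their mean is $\lambda_i=(R_i-1)/(2R_i)$, and the load is $\Lambda=\sum_i\lambda_i$.

A queue is \emph{full} if $x_i\ge1$ and \emph{partial} otherwise. A partial queue that is served is \emph{flushed}. A slot is \emph{congested} if some full queue is not served in it.

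\subsection{Problem formulation}
A policy $\phi$ may be randomized and may use the whole history. It serves exactly $M$ queues per slot. Allowing fewer would not lower the optimal cost, since additional services can only shorten the queues. From an arbitrary deterministic initial state, the cost is
\[
C^{\phi,N}=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\sum_i c_ix_i(t).
\]
Let $C^{*,N}$ be its infimum. Let $C^{RP,N}$ be the infimum in the relaxed problem, where only the long-run average number of served queues must be at most $M$.

The Whittle policy WI of \cite{source} ranks the full queues first, by $c_i$, and then the partial queues, by $c_ix_i/(1-x_i)$.

\begin{mydef}
A policy is \emph{full-batch-first} if it never flushes a queue in a congested slot. The infimum of the cost over these policies is $C^{FF,N}$.
\end{mydef}
Thus $C^{WI,N}\ge C^{FF,N}$ for every tie-breaking rule. The following assumption holds throughout the paper.

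\begin{assumption}\label{as}
The proportions $\gamma_k>0$ and the batch weights $c_k>0$ are fixed. With $n=N^{1/3}$ and $N\to\infty$,
\[
\delta_N:=\frac{M-\Lambda}{n}\to\delta\in(0,\infty),\qquad \frac{\min_kR_k}{n}\to\infty .
\]
\end{assumption}
In particular $M/N\to1/2$. For example, $R_k=c_kR$ and $a_k=1/R$ give the total number of packets, counted in units of $R$. We write
\[
C^{0,N}=\sum_ia_i(R_i-1),\quad \bar c=\sum_k\gamma_kc_k,\quad d=\bar c-c_1,\quad b(\mu)=\sum_k\gamma_k(c_k-\mu)^2 .
\]

\section{Workload and Relaxed Problem}\label{sec:relax}
\subsection{Workload decomposition}
Variables without a time argument refer to slot $t$. The \emph{residue} of queue $i$ is $r_i=x_i-\lfloor x_i\rfloor$, and its wasted capacity is $w_i=s_i(1-x_i)^+$. The \emph{depth} of a partial queue is $n(1-x_i)$. Define
\begin{gather*}
f_k=\frac{\#\{\text{flushed queues of class }k\}}{n^2},\qquad v_k=\frac1{n^2}\sum_{i\in k}\lfloor y_i\rfloor,\qquad \omega=\frac1n\sum_iw_i,\\
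z=\frac1{n^2}\Big(\sum_ix_i-\Lambda-M\Big),\qquad \xi=\frac1{n^2}\sum_i(U_i-\lambda_i),\qquad e=\sum_kc_k(v_k-f_k),
\end{gather*}
and $f=\sum_kf_k$, $v=\sum_kv_k$. The scaled workload $z$ satisfies
\begin{equation}\label{eq:z}
z(t+1)=z(t)+\frac{\omega(t)-\delta_N}{n}+\xi(t+1).
\end{equation}
Here $nE\xi^2\to1/12$, $E\xi^4=O(n^{-2})$, and $Ee^{-\xi}\le e^{1/(8n)}$ by Hoeffding's lemma.

We collect the error terms in one variable:
\begin{align*}
\eta={}&\frac{\delta_N}n+|\xi|+\frac1{n^2}\Big|\sum_i(r_i-\lambda_i)\Big|+\frac1{n^2}\Big|\sum_i\big(\one\{x_i\ge1\}-\min(y_i(t-1),1)\big)\Big|\\
&+\frac1{n^2}\sum_k\sup_{\mathcal I,\mathcal J}\Big|\sum_{i\in k:\ y_i(t-1)\in\mathcal I}\big(\one\{r_i\in\mathcal J\}-|\mathcal J|\big)\Big| .
\end{align*}
The supremum is over intervals $\mathcal I\subset[0,\infty)$ and $\mathcal J\subset[0,1)$. Since $n^2(v-f)=\sum_i\lfloor x_i\rfloor-M$,
\begin{equation}\label{eq:vf}
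|v-f-z|\le\eta .
\end{equation}
An event is \emph{negligible} if its probability is $O(N^{-m})$ for every $m$. The next three lemmas are proved in Appendix~\ref{app:lem}. They also hold for policies of the relaxed problem.

\begin{Lemma}\label{lem:res}
Given the history up to slot $t-1$, the residues $r_i(t)$ are independent and uniform on their grids. There are constants $\eta_N\to0$ such that $\{\eta>\eta_N\}$ is negligible, and $E\eta\to0$, uniformly over policies.
\end{Lemma}

A \emph{stationary regime} is a stationary process $(x(t),s(t))_{t\in\mathbb Z}$ that follows the dynamics, with arrivals independent of the past.

\begin{Lemma}\label{lem:stat}
Let $C^{\phi,N}<\infty$. Every sequence of horizons tending to infinity has a subsequence along which the time-averaged law of $(x(t),s(t))$ converges to the one-slot law of a stationary regime, called a \emph{limit regime} of $\phi$. It uses only state-action pairs that $\phi$ uses, and it satisfies $E\omega\le\delta_N$ and
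\begin{equation}\label{eq:cost}
C^{\phi,N}\ge E\sum_ic_ix_i=C^{0,N}+n^2Ee+O(n).
\end{equation}
If the time averages of $E\sum_ix_i(t)^2$ are bounded, some limit regime gives equality.
\end{Lemma}

\begin{Lemma}\label{lem:slot}
In every slot, $\omega\ge\frac12((f-K\eta)^+)^2$. Moreover, for all $p>0$ and $\mu\le c_1$,
\begin{equation}\label{eq:slot}
e+p\omega\ge\mu(v-f)-\frac{b(\mu)}{2p}+\frac{((\bar c-\mu-pf)^+)^2}{2p}-K(c_K-\mu)\eta .
\end{equation}
\end{Lemma}
In particular, limit regimes satisfy
\begin{equation}\label{eq:Ef}
Ef\le\sqrt{2\delta}+o(1).
\end{equation}

\subsection{Relaxed problem}
The relaxed problem corresponds to $\mu=0$ and the constant price $p_0=\sqrt{b(0)/(2\delta)}$ in \eqref{eq:slot}. Put $g_0=-\sqrt{2\delta\,b(0)}$.

\begin{proposition}\label{pr:rp}
$C^{RP,N}=C^{0,N}+g_0N^{2/3}+o(N^{2/3})$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:rp}. \end{proof}

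\section{Priced Index}\label{sec:index}
\subsection{The price of wasted capacity}
For the original problem we let both $p$ and $\mu$ depend on the workload. For $z\in\mathbb R$ and $p>0$, define
\[
H(z,p)=\max_{\mu\le c_1}\Big\{\mu z-\frac{b(\mu)}{2p}\Big\}.
\]
The unique maximizer is $\mu=\min(c_1,\bar c+pz)$.

\begin{proposition}\label{pr:ode}
There are a number $g>g_0$ and a $C^2$ function $p:\mathbb R\to(0,\infty)$ such that
\begin{equation}\label{eq:hjb}
\tfrac1{24}p'(z)-\delta p(z)+H(z,p(z))=g ,
\end{equation}
$p'$ is positive and bounded, $p(+\infty)=\infty$, and $\bar c\le|z|p(z)\le4c_K$ for all $z\le-L_0$, for some $L_0>0$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:ode}. \end{proof}

We fix such a pair. Theorem~\ref{th:opt} will show that $g$ is unique. Set
\[
\mu(z)=\min(c_1,\bar c+zp(z)),\qquad \omega^*(z)=\frac{b(\mu(z))}{2p(z)^2},\qquad
\pi(z)\propto\exp\Big(24\int_0^z(\omega^*(u)-\delta)\,du\Big).
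\]
The function $\mu$ is bounded. Since $\omega^*(z)\ge(z^-)^2/2$ and $\omega^*(+\infty)=0$, the function $\pi$ decays at least exponentially at both ends. We normalize it to be a probability density.

\begin{mydef}
The \emph{priced index policy} PI serves the $M$ queues with the largest values of
\[
I_i=c_i-N^{1/3}p(z)\,(1-x_i)^++(\log N)\,(x_i-1)^+ ,
\]
with ties broken arbitrarily.
\end{mydef}
The first term is the value of removing a batch now. The second charges for the unused part of the channel. The third keeps the backlog from collecting in a few queues, each of which can use only one channel.

\subsection{Optimal cost}
\begin{proposition}\label{pr:low}
Take, for each $N$, a limit regime of some policy, and suppose that $Ee$ is bounded above. Then $E|z|$ is bounded and
\[
Ee\ge g+E\,\frac{((d-p(z)f)^+)^2}{2p(z)}-o(1).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:low}. \end{proof}

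\begin{proposition}\label{pr:up}
For each large $N$, the time averages of $E\sum_ix_i(t)^2$ are bounded under PI. Along any sequence of limit regimes of PI, $E(v+f)$ is bounded, $z$ converges in law to $\pi$, and $Ee\to g$. Moreover,
\[
S:=n^{-2}\sum_i(\lfloor x_i\rfloor-1)^+\to0\quad\text{in probability.}
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:up}. \end{proof}

\begin{thm}\label{th:opt}
Under Assumption~\ref{as}, both $C^{*,N}$ and $C^{PI,N}$ equal
\[
C^{0,N}+gN^{2/3}+o(N^{2/3}).
\]
In particular, $(C^{*,N}-C^{RP,N})/N^{2/3}\to g-g_0>0$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:stat} and Proposition~\ref{pr:up} give the cost of PI. For the lower bound, apply \eqref{eq:cost} and Proposition~\ref{pr:low} to policies whose cost is within $1$ of $C^{*,N}$. The last claim follows from Propositions~\ref{pr:rp} and~\ref{pr:ode}.
\end{proof}

\subsection{When should full batches go first?}
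Let LQF be the policy that serves the $M$ largest $x_i$, and let
\[
Z(\delta)=\frac1{24\delta}+\int_0^\infty e^{24\delta u-4u^3}du .
\]

\begin{thm}\label{th:equal}
Under Assumption~\ref{as}, suppose that $c_k=c$ for all $k$. Then PI is LQF, which is WI with ties broken in favor of larger $x_i$. This policy is optimal up to $o(N^{2/3})$, and
\[
\pi(z)=\frac{e^{-24\delta z-4(z^-)^3}}{Z(\delta)},\qquad g=-\frac{c\,Z'(\delta)}{24\,Z(\delta)} .
\]
In its limit regimes, the probability that a slot is congested tends to $1/(24\delta Z(\delta))$.
\end{thm}
\begin{proof}
The index $I_i$ is now the same strictly increasing function of $x_i$ for all users. Also $\omega^*(z)=(z^-)^2/2$, which gives $\pi$. By \eqref{eq:vf}, $|e-cz|\le c\eta$, and $z$ is uniformly integrable by step 4 of Appendix~\ref{app:up}. Hence $g=c\int z\pi(z)dz$, which is the stated value. In a congested slot $f=0$, so $z\ge-\eta$. In any other slot $v=S$, so $z\le S+\eta$. The congestion probability therefore tends to $\int_0^\infty\pi$.
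\end{proof}

With unequal weights, Proposition~\ref{pr:low} says that a near-optimal policy keeps flushing even when the workload is high. A full-batch-first policy can flush only with the channels left over by the full queues, and random fluctuations often leave very few.

\begin{proposition}\label{pr:ff}
There is $\kappa>0$, depending only on $\delta$, such that every sequence of limit regimes of full-batch-first policies satisfies $\liminf_NP(f\le\epsilon)\ge\kappa\epsilon$ for each $\epsilon\in(0,1]$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:ff}. \end{proof}

\begin{thm}\label{th:ff}
Under Assumption~\ref{as}, suppose that $c_1<c_K$.

(a) $C^{FF,N}-C^{*,N}=\Theta(N^{2/3})$. In particular, WI loses at least order $N^{2/3}$ under every tie-breaking rule.

(b) Fix $\delta$, the proportions, and $c_2,\dots,c_K$. There is $\kappa'>0$ such that, for all sufficiently small $c_1$,
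\[
\liminf_{N\to\infty}\frac{C^{FF,N}-C^{RP,N}}{C^{*,N}-C^{RP,N}}\ge\frac{\kappa'}{\sqrt{c_1}} .
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:th}. \end{proof}

\section{Numerical Results}\label{sec:num}
With $\zeta=24\delta/4^{1/3}$, expanding the exponential gives
\[
24\delta Z(\delta)=1+\frac\zeta3\sum_{j\ge0}\Gamma\Big(\frac{j+1}3\Big)\frac{\zeta^j}{j!}.
\]
The limiting congestion probability of Theorem~\ref{th:equal} is thus about $0.49$, $0.23$ and $0.04$ for $\delta=0.05$, $0.1$ and $0.2$. These are values of the limit, not simulations of a finite system.

\section{Conclusion}
With large batches and order $N^{1/3}$ spare channels, absolute priority for full batches is compatible with optimality up to $o(N^{2/3})$ if and only if all products $a_kR_k$ are equal. In every case, a finite index with one workload-dependent price is optimal to that accuracy. The proofs use the uniform arrival law and do not cover bounded batch sizes. For unequal weights, we bound the loss of WI from below but do not determine it exactly.

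\appendices
\section{Proofs of Lemmas \ref{lem:res}--\ref{lem:slot}}\label{app:lem}
In all appendices $N$ is large, and $B$ denotes a constant that depends only on $\delta$, the $\gamma_k$ and the $c_k$, and may change from line to line. We often use the following fact: if $X$ and $X'$ have the same law and $X'-X$ is integrable, then $E(X'-X)=0$. It follows by truncation and dominated convergence.

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Given the past, $r_i(t)$ is $U_i(t)$ shifted modulo $1$ by a grid point, so it is uniform. Also $P(x_i(t)\ge1\mid\text{past})=\min(y_i(t-1),1)$. By Hoeffding's inequality, the first three centered sums in $\eta$ are at most $\sqrt N\log N$ in absolute value outside a negligible event.

For the last term we use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart}. For $m$ i.i.d.\ variables, the number not exceeding $u$ differs from its mean by more than $x$ for some $u$ with probability at most $2e^{-2x^2/m}$. Given the past, the intervals $\mathcal I$ select at most $N^2$ nonempty sets in each class. Moreover $|P(r_i\in\mathcal J)-|\mathcal J||\le1/R_i$. A union bound shows that we may take
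\[
\eta_N=\delta_N/n+(2K+3)n^{-1/2}\log N+n/\min_kR_k .
\]
Since $\eta\le5n$ always, $E\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Finite cost makes the time-averaged laws tight. Any limit satisfies the balance equations, so it is stationary for the randomized policy given by its conditional law of $s$ given $x$. The inequality in \eqref{eq:cost} is Fatou's lemma. Bounded second moments give uniform integrability, and hence equality along horizons that realize the limsup.

In the stationary regime $Es_i=\lambda_i+Ew_i$, so $E\omega\le\delta_N$. Finally, $y_i=r_i+\lfloor y_i\rfloor-\one\{i\text{ is flushed}\}+w_i$, $Er_i=\lambda_i$ and $Ex_i=Ey_i+\lambda_i$. Since $2c_i\lambda_i=a_i(R_i-1)$, summing gives the identity in \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
At most $n^2(\gamma_ku+\eta)$ partial queues of class $k$ have depth at most $u$. Also, $n^2\omega$ is the total depth of the flushed queues. With $u_k=(f_k-\eta)^+/\gamma_k$, we get
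\[
\omega\ge\sum_k\int_0^\infty(f_k-\eta-\gamma_ku)^+du=\frac12\sum_k\gamma_ku_k^2 .
\]
Jensen's inequality gives the first claim. Next, $\mu\le c_1$ implies $e\ge\mu(v-f)-\sum_k(c_k-\mu)(\gamma_ku_k+\eta)$. Completing squares,
\[
e+p\omega\ge\mu(v-f)-\frac{b(\mu)}{2p}+\frac1{2p}\sum_k\gamma_k(c_k-\mu-pu_k)^2-K(c_K-\mu)\eta .
\]
Jensen's inequality and $\sum_k\gamma_ku_k\le f$ give \eqref{eq:slot}.
\end{proof}

\section{Proof of Proposition \ref{pr:rp}}\label{app:rp}
Take $\mu=0$ and $p=p_0$ in \eqref{eq:slot}. Since $E\omega\le\delta_N$, every sequence of limit regimes satisfies
\begin{equation}\label{eq:rp}
Ee\ge g_0+\frac{E((\bar c-p_0f)^+)^2}{2p_0}-o(1).
\end{equation}
This gives the lower bound.

For the upper bound, fix $\rho\in(0,1)$. Serve a class-$k$ queue if and only if it is full or has depth at most $u_k=\rho c_k/p_0$. The queue stays bounded and eventually enters the closed set $\{y_i<1-u_k/n\}$. From then on $\lfloor y_i\rfloor=0$, and the queue is flushed exactly when $r_i\ge1-u_k/n$. By Lemma~\ref{lem:res}, $Ef_k\to\gamma_ku_k$ and $E\omega\to\frac12\sum_k\gamma_ku_k^2=\rho^2\delta$. The mean number of served queues is $\Lambda+nE\omega<M$, so the policy is feasible. Moreover $Ee\to\rho g_0$. Let $\rho\uparrow1$. \qed

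\section{Proof of Proposition \ref{pr:ode}}\label{app:ode}
Write $\mu=\min(c_1,\bar c+pz)$. The function $H$ is $C^1$, with $H_z=\mu$ and $H_p=b(\mu)/(2p^2)\ge(z^-)^2/2$. For any real $g$, a positive solution of $p'=24(g+\delta p-H)$ is therefore $C^2$, and
\begin{equation}\label{eq:pp}
p''=24\big((\delta-H_p)p'-\mu\big).
\end{equation}
Since $H\ge-b(0)/(2p)$, a solution cannot tend to $+\infty$ at a finite right endpoint.

\emph{1) The solution coming from $-\infty$.} For $z<0$ and $p=\alpha/|z|$ with $\alpha\ge\bar c$, we have $\mu=\bar c-\alpha$ and
\[
H=|z|\big(\alpha/2-\bar c-b(\bar c)/(2\alpha)\big).
\]
The bracket is negative at $\alpha=\bar c$ and positive at $\alpha=4c_K$. Hence, for $g$ in a bounded set and $L_0$ large, solutions cannot leave the strip $\{z\le-L_0,\ \bar c\le|z|p\le4c_K\}$ before $z=-L_0$. We may also assume $24(\delta-H_p)\le-1$ in the strip, so the flow there is a contraction.

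Solutions started in the strip at points tending to $-\infty$ thus converge to the unique solution $p_g$ that lies in it on $(-\infty,-L_0]$. There, $|p_g-p_{g'}|\le24|g-g'|$. Extend $p_g$ to its maximal interval. It depends continuously on $g$.

In the strip, $0\le-\mu\le4c_K$. By \eqref{eq:pp}, either of the inequalities $p_g'<0$ and $p_g'>96c_K$ at one point of the strip would hold at all earlier points. This is incompatible with $p_g>0$ and $p_g(-\infty)=0$. So $0\le p_g'\le96c_K$ in the strip.

\emph{2) Once $p_g'$ is negative, it stays negative.} Otherwise $p_g'<0$ on an interval $(z_1,z_2)$ and vanishes at both ends. Then \eqref{eq:pp} gives $\mu\ge0$ at $z_1$ and $\mu\le0$ at $z_2$. The latter means $z_2<0$ and $|z_2|p_g(z_2)\ge\bar c$. But then $|z_1|p_g(z_1)>\bar c$, so $\mu<0$ at $z_1$, a contradiction.

\emph{3) Choice of $g$.} Let $\mathcal A$ be the set of $g$ for which $p_g'$ is negative somewhere. Let $\mathcal B$ be the set of $g$ for which $\delta p_g^2>b(c_1)$ and $p_g'>2c_1/\delta$ at some $z\ge0$. Both sets are open. For $z\ge0$ we have $\mu=c_1$, so by \eqref{eq:pp} the two inequalities defining $\mathcal B$ persist once they hold. With step 2, this shows that the sets are disjoint.

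Suppose $g\notin\mathcal A$. Then $p_g$ is nondecreasing and defined on $\mathbb R$. For $z\ge0$,
\[
g+\delta p_g(z)\ge c_1z-b(c_1)/(2p_g(0)),
\]
so $p_g(+\infty)=\infty$. If $p_g'(z_1)=0$, then $p_g''(z_1)=0$, so $\mu=0$ at $z_1$ and $\mu\sim p_g(z_1)(z-z_1)$ nearby. Then \eqref{eq:pp} makes $p_g'$ negative just after $z_1$, which is excluded. Hence $p_g'>0$. At the point where $p_g=p_0$, equation \eqref{eq:hjb} gives $g>-\delta p_0-b(0)/(2p_0)=g_0$. In particular $g_0\in\mathcal A$.

For $z\le0$ we have $H\le pz^2/2$, so $p_g'\ge24g-12z^2p_g$. If $g>0$, the solution therefore stays positive up to $z=0$. Integrating over $[-1,0]$ gives $p_g(0)\ge g$, and also $p_g'(0)\ge24g$. So all large $g$ belong to $\mathcal B$.

Since $\mathbb R$ is connected, some $g$ lies in neither set. For this $g$ we have $p_g'\le2c_1/\delta$ for large $z$, and all the claims follow. \qed

\section{Proof of Proposition \ref{pr:low}}\label{app:low}
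We have $c_1v\le e+c_Kf$. By \eqref{eq:vf} and \eqref{eq:Ef}, $E|z|$ is bounded, and so is $Ep(z)$.

Let $V$ be a primitive of $p$, and put $\xi'=\xi(t+1)$. For fixed $N$ the increments of $z$ are bounded, so $V(z(t+1))-V(z(t))$ is integrable and has mean zero. Convexity of $V$ and \eqref{eq:z} give
\[
0\ge nE[V(z+\xi')-V(z)]+E[p(z+\xi')(\omega-\delta_N)].
\]
The variable $\xi'$ is independent of $(z,\omega)$. Since $p'$ is bounded and continuous and $z$ is tight, the first term is $Ep'(z)/24+o(1)$. In the second term, replacing $p(z+\xi')$ by $p(z)$ changes the value by at most $B\,E|\xi'|\,E|\omega-\delta_N|=o(1)$. Hence
\begin{equation}\label{eq:gen}
E[p(z)(\omega-\delta)+p'(z)/24]\le o(1).
\end{equation}
Now take $p=p(z)$ and $\mu=\mu(z)$ in \eqref{eq:slot}. The function $\mu$ is bounded and $\bar c-\mu\ge d$. Using \eqref{eq:vf} and \eqref{eq:hjb},
\[
e+p(z)(\omega-\delta)+\frac{p'(z)}{24}\ge g+\frac{((d-p(z)f)^+)^2}{2p(z)}-B\eta .
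\]
Take expectations and apply \eqref{eq:gen}. \qed

\section{Proof of Proposition \ref{pr:up}}\label{app:up}
We need a lemma that holds for every policy. Put $h=n^{-2}\sum_i(\lambda_i-\min(y_i,1))$.

\begin{Lemma}\label{lem:h}
In every slot, $h(t)\le f(t)+\eta(t)$. If slot $t$ is not congested, then
\[
f(t)\le h(t-1)+\eta(t),\qquad h(t)\le h(t-1)-\xi(t)+\frac{\delta_N-\omega(t)}n .
\]
\end{Lemma}
\begin{proof}
The first claim follows from $\min(y_i,1)\ge r_i-\one\{i\text{ is flushed}\}$. In an uncongested slot, $n^2f=M-\sum_i\one\{x_i\ge1\}$, which gives the second. For the third, sum the inequalities
\[
\min(y_i(t),1)\ge\min(y_i(t-1),1)+U_i-s_i+w_i .
\]
These are equalities when $y_i(t-1)<1$. Otherwise the queue is full and served, and the right side is $U_i\le\min(y_i(t),1)$.
\end{proof}

Let $\theta=\log N$, $\ell_i=1+(c_K+1-c_i)/\theta$, and
\[
X_i=(x_i-\ell_i)^+=(I_i-c_K-1)^+/\theta .
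\]
Thus PI serves $M$ queues with the largest $X_i$. Let $\iota$ be the largest index of an unserved queue. Slot $t$ is \emph{good} if $\eta(t)\le\eta_N$ and $\eta(t-1)\le\eta_N$.

\emph{1) A crude moment bound.} The increments of $x_i$ are at most $1$ in absolute value, and $w_i=0$ when $X_i>0$. Therefore
\[
X_i(t+1)^3\le X_i^3+3X_i^2(U_i(t+1)-s_i)+3(X_i+1).
\]
The numbers $\lambda_i+\delta_N/n^2$ lie in $[0,1]$ and sum to $M$, so $\sum_is_iX_i^2\ge\sum_i(\lambda_i+\delta_N/n^2)X_i^2$. The drift of $\sum_iX_i^3$ is thus at most $\sum_i(Bn^2-\delta_NX_i^2/n^2)$. It follows that the long-run average of $E\sum_ix_i^2$ is at most $BN^3$.

From now on we work in a limit regime, which inherits this bound. By the Cauchy--Schwarz inequality, negligible events contribute $o(1)$ to $E[\omega|z|]$.

\emph{2) Moments of $f$ and $\omega$.} In a congested slot $\iota\ge c_1$, so a flushed queue of class $k$ has depth at most $(c_k-c_1)/p(z)$. Hence
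\[
f\le d/p(z)+\eta,\qquad \omega\le c_Kf/p(z),\qquad z\ge-d/p(z)-2\eta .
\]
If $z\le-L_0$, the last inequality gives $|z|c_1/\bar c\le2\eta$, which is impossible in a good slot. So, for a constant $L_1\ge1$, every good congested slot satisfies
\begin{equation}\label{eq:cong}
f\le B,\qquad \omega\le B,\qquad \omega\le\delta/2\ \text{ if } z\ge L_1 .
\end{equation}

Now take a good uncongested slot. The $N-M$ unserved queues have $y_i(t-1)<1$. At most $N/4+n^2\eta_N$ queues have $y_i(t-1)\in(3/4,1)$, because for them $y_i(t-1)=r_i(t-1)$. So at least $N/5$ queues have $y_i(t-1)\le3/4$. Each of these is partial if $r_i\ge3/4$.

Let $u\le n$ be the largest depth of a flushed queue ($u=0$ if there is none), and let $u'=u-c_K/p(z)$. Every partial queue of depth at most $u'$ has a larger index than that queue, so it is served. If $u'>0$, counting the queues just found with $r_i\ge1-u'/(4n)$ gives $f\ge u'/20-\eta$. Since $1/p(z)\le B(1+z^-)\le B(1+f)$, we obtain in all cases
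\begin{equation}\label{eq:om}
\omega\le uf\le B(1+f)^2 .
\end{equation}

By \eqref{eq:cong} and Lemmas~\ref{lem:slot} and~\ref{lem:h}, there is a constant $B_1$ such that a good slot with $h(t)>B_1$ is uncongested and has $\omega\ge\delta_N+1$. So in every good slot
\[
h(t)\le\max\{B_1,\ h(t-1)-\xi(t)-1/n\}.
\]
Put $\Sigma_j=-\sum_{l=0}^{j-1}(\xi(t-l)+1/n)$. Outside a negligible event the last $N$ slots are good. Since $h\le n$, we then have $h(t)\le\max\{B_1+\sup_j\Sigma_j,\ n+\Sigma_N\}$.

Now $Ee^{\Sigma_1}\le e^{-7/(8n)}$. Hence $\{\Sigma_N>-n\}$ is negligible, and the supermartingale maximal inequality gives $P(\sup_j\Sigma_j>x)\le e^{-x}$. Combine this with Lemma~\ref{lem:h}, \eqref{eq:cong}, \eqref{eq:om} and the trivial bounds $f\le n$, $\omega\le n^2$. We conclude that every moment of $f$ and of $\omega$ is bounded in $N$, and that $\{\omega>\log^5N\}$ is negligible.

\emph{3) Long queues hold little backlog.} Let $\epsilon_N=(c_K+2)/\theta$ and
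\[
Y=n^{-2}\sum_iy_i(t-1)\one\{y_i(t-1)\ge1+\epsilon_N\}.
\]
We claim that
\begin{equation}\label{eq:Y}
E[Y\one\{\iota\le c_K+1\}]\le B\theta^2n^{-1/2}.
\end{equation}
For $\varsigma\ge0$, define
\begin{gather*}
Q_i(x)=((x-\ell_i)^+)^2,\qquad m_i(x)=Q_i(x)-Q_i(x-1),\\
G_i(x,\varsigma)=\min\{Q_i(x),\,Q_i(x-1)+\varsigma\},\qquad J_i(y,\varsigma)=EG_i(y+U_i,\varsigma)-\varsigma\lambda_i-Q_i(y).
\end{gather*}
The function $m_i$ is nondecreasing and $2$-Lipschitz, and $m_i(x_i)$ is the same increasing function of $X_i$ for all $i$. Let $\sigma$ be the $(M+1)$-th largest of the $m_i(x_i)$. Then $\sigma=0$ if and only if $\iota\le c_K+1$, and $\sum_iQ_i(y_i(t))=\sum_iG_i(x_i,\sigma)-\sigma M$.

For fixed $\varsigma$, let $\Xi(\varsigma)$ be $\sum_iG_i(x_i,\varsigma)$ minus its conditional mean given the past. Since $M\ge\Lambda$,
\begin{equation}\label{eq:drift}
\sum_i\big[Q_i(y_i(t))-Q_i(y_i(t-1))\big]\le\Xi(\sigma)+\sum_iJ_i(y_i(t-1),\sigma).
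\end{equation}
The left side has mean zero by step 1. We bound the right side in three parts.

\emph{The noise.} Let $\sigma_0$ be the $(M+1)$-th largest of the $m_i(y_i(t-1))$. Then $\sigma\in[\sigma_0,\sigma_0+2]$ and $E\Xi(\sigma_0)=0$. Given the past, the derivative $\Xi'(\varsigma)$ is a centered sum of $N$ independent indicators, so its mean absolute value is at most $\sqrt N/2$. Integrating over $[\sigma_0,\sigma_0+2]$ gives $E\Xi(\sigma)\le\sqrt N$.

\emph{The case $\varsigma>0$.} Fix a class and drop the subscript and the argument $\varsigma$. Let $\tau$ solve $m(\tau)=\varsigma$. The difference $G(x)-G(x-1)$ is the point of $[m(x-1),m(x)]$ closest to $\varsigma$. For $x=y+U$ this interval contains $m(y)$. Therefore
\[
J(y)-J(y-1)=E[G(y+U)-G(y+U-1)]-m(y)
\]
is nonnegative for $y<\tau$ and nonpositive for $y\ge\tau$. So, among grid points with a given residue, $J$ is largest at the one in the window $\mathcal W=[\tau-1,\tau)\cap R^{-1}\mathbb Z$.

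For $y\in\mathcal W$, the variable $y+U-\one\{y+U\ge\tau\}$ is uniform on $\mathcal W$. With bars denoting averages over $\mathcal W$, this gives $P(y+U\ge\tau)=y+\lambda-\bar y$ and
\[
J(y)=\bar Q-Q(y)+\varsigma(y-\bar y).
\]
This function has mean zero on $\mathcal W$. It is $2$-Lipschitz there, because $\varsigma=\int_{\tau-1}^\tau Q'$ and $Q'$ is $2$-Lipschitz. Hence, on the whole grid, $J$ is bounded above by a function $\tilde J$ of the residue that has mean zero and total variation at most $4$.

A queue that is not flushed keeps its residue after service. For a flushed queue, $J(0)\le J(r_i)$, since $G$ is nondecreasing and $Q=0$ on $[0,1]$. In both cases $J(y_i(t-1))\le\tilde J(r_i(t-1))$. Summation by parts now gives, simultaneously for all $\varsigma>0$,
\[
\sum_iJ_i(y_i(t-1),\varsigma)\le4\sum_k\sup_u\Big|\sum_{i\in k}\big(\one\{r_i(t-1)\le u\}-P(r_i\le u)\big)\Big| .
\]
By the DKW inequality, the right side has mean at most $B\sqrt N$.

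\emph{The case $\varsigma=0$.} Since $P(U\le1/2)\ge1/2$,
\[
-J(y,0)=Q(y)-EQ(y+U-1)\ge\tfrac12\big(Q(y)-Q(y-\tfrac12)\big)\ge0 .
\]
If $y\ge1+\epsilon_N$, then $y-\ell\ge1/\theta$ and $y\le3\theta(y-\ell)$. In that case $-J(y,0)\ge(y-\ell)/(2\theta)\ge y/(6\theta^2)$. Taking expectations in \eqref{eq:drift} proves \eqref{eq:Y}.

\emph{4) Uniform integrability of $z$.} A queue with $y_i(t-1)<1+\epsilon_N$ contributes to $S$ only if $y_i(t-1)\ge1$ and $r_i<\epsilon_N$, and then it contributes $n^{-2}$. Hence $S\le Y+\epsilon_Nv(t-1)+\eta$. By \eqref{eq:z} and \eqref{eq:vf}, in a good slot
\begin{equation}\label{eq:S}
S\le Y+\epsilon_N\big(z+f(t-1)+1\big)+\eta_N .
\end{equation}
If the slot is also uncongested, then $\iota\le c_K$ and $v=S$, so $z\le S+\eta_N$. When $z\ge1$, it follows that $z\le2Y+2\epsilon_Nf(t-1)$. By steps 1 and 2 and \eqref{eq:Y}, uncongested slots with $z\ge1$ contribute at most
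\[
Bn^{-1/2}\log^7N+B\epsilon_N+o(1)=o(1)
\]
to $E[\omega z]$. With \eqref{eq:cong}, this gives, for $L\ge L_1$,
\[
E[\omega(z-L)^+]\le\tfrac\delta2E(z-L)^++o(1).
\]

Let $D=z(t+1)-z(t)$. By step 2, $ED^4\le Bn^{-2}$. Take expectations in
\[
((z+D-L)^+)^2\le((z-L)^+)^2+2D(z-L)^++D^2\one\{z+|D|>L\}.
\]
Using \eqref{eq:z} and the Cauchy--Schwarz inequality, we get
\[
E(z-L)^+\le B\,P(z>L-1)^{1/2}+o(1).
\]
So $Ez^+$ is bounded. Markov's inequality then gives $\limsup_NE(z-L)^+\le BL^{-1/2}$ for large $L$. Since $z^-\le f+\eta$, the variables $z$, $v$ and $e$ are uniformly integrable.

\emph{5) The decisions are determined by $z$.} Write $o_P(1)$ for a term that tends to $0$ in probability. The variables $z$, $f$, $v$, $p(z)$ and $1/p(z)$ are tight.

With probability tending to one, at least $\gamma_1N/3$ queues of class 1 have $y_i(t-1)\ge1/2$. At least $\gamma_1n^{5/2}/3-n^2\eta$ of these have $r_i\le n^{-1/2}$, and such queues are full. If $\iota>c_1+\theta n^{-1/2}$, each of them is unserved or has $x_i\ge2$. This would give $v\ge\gamma_1\sqrt n/3-\eta$. Since $v$ is tight,
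\begin{equation}\label{eq:iota}
P(\iota\le c_1+\theta n^{-1/2})\to1 .
\end{equation}
Now \eqref{eq:Y} and \eqref{eq:S} give $S=o_P(1)$.

Fix $L$. A full queue with $r_i\ge1-L/n$ has $y_i(t-1)\ge1-L/n$. At most $n^2(v(t-1)+L+\eta(t-1))$ queues satisfy the latter inequality. Up to an error $n^2\eta$, only a fraction $L/n$ of them have $r_i\ge1-L/n$. So, uniformly in $u\in[0,L]$, the number of partial class-$k$ queues of depth at most $u$ is $n^2(\gamma_ku+o_P(1))$.

A partial class-$k$ queue is served if its depth is below $u_k=(c_k-\iota)/p(z)$, and is unserved if its depth is above $u_k$. Tightness of $f$ bounds $u_k$ above in probability, and \eqref{eq:iota} gives $u_k\ge-o_P(1)$. Hence, using \eqref{eq:vf} for the last relation,
\[
f_k=\gamma_ku_k+o_P(1),\qquad \omega=\tfrac12\sum_k\gamma_ku_k^2+o_P(1),\qquad \iota=\bar c+p(z)(z-v)+o_P(1).
\]
If $\iota<c_1$, the slot is uncongested and $v=S=o_P(1)$. Otherwise $\iota=c_1+o_P(1)$. Since $v\ge0$, both cases give $\iota=\mu(z)+o_P(1)$ and $(c_1-\mu(z))v=o_P(1)$. By \eqref{eq:iota}, with probability tending to one, $v_k\le S$ whenever $c_k>c_1$. Substituting in $e=\mu(v-f)+\sum_k(c_k-\mu)(v_k-f_k)$, we obtain
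\begin{equation}\label{eq:coll}
\omega=\omega^*(z)+o_P(1),\qquad e=H(z,p(z))-p(z)\omega^*(z)+o_P(1).
\end{equation}

\emph{6) The limit.} Let $\psi$ be smooth, with $\psi'$ of compact support. Stationarity, \eqref{eq:z}, step 2 and \eqref{eq:coll} give
\[
0=nE[\psi(z+D)-\psi(z)]=E\big[\psi'(z)(\omega^*(z)-\delta)+\psi''(z)/24\big]+o(1).
\]
Every limit law of $z$ therefore solves $\pi'=24(\omega^*-\delta)\pi$ in the sense of distributions, and so equals $\pi$. By uniform integrability, \eqref{eq:coll} and \eqref{eq:hjb},
\[
Ee\to\int\Big(g-\frac{p'}{24}-p(\omega^*-\delta)\Big)\pi=g-\frac1{24}\int(p\pi)'=g .
\]
This completes the proof. \qed

\section{Proof of Proposition \ref{pr:ff}}\label{app:ff}
Under a full-batch-first policy, $f=0$ in every congested slot. So Lemma~\ref{lem:h} gives, in every slot,
\[
h(t)\le\max\{\eta(t),\ h(t-1)-\xi(t)+\delta_N/n\},\qquad f(t)\le h(t-1)^++\eta(t).
\]
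Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$, with $0\le\chi'\le8$. Put $A=24(\delta+1)$ and
\[
\Psi(x)=\int_0^x\chi(u/\epsilon)e^{-Au}du .
\]
This function is nonnegative, nondecreasing and bounded, with bounded derivatives. By Lemma~\ref{lem:res}, $nE\Psi(\eta)\to0$. Apply $\Psi$ to the inequality for $h(t)$, take expectations, and expand to second order. This yields
\[
-o(1)\le E\Big[\delta\Psi'(h)+\frac{\Psi''(h)}{24}\Big]=E\Big[\Big(\frac{\chi'(h/\epsilon)}{24\epsilon}-\chi(h/\epsilon)\Big)e^{-Ah}\Big].
\]
Consequently
\[
Ee^{-Ah^+}\le\Big(1+\frac1{3\epsilon}\Big)P(h\le\epsilon/2)+o(1)\le\frac2\epsilon P(f\le\epsilon)+o(1).
\]
Since $h^+\le f+\eta$, Jensen's inequality and \eqref{eq:Ef} bound the left side below by $e^{-A\sqrt{2\delta}}-o(1)$. We may take $\kappa=\frac12e^{-A\sqrt{2\delta}}$. \qed

\section{Proof of Theorem \ref{th:ff}}\label{app:th}
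\emph{(a)} LQF is full-batch-first and its dynamics do not depend on the weights. Proposition~\ref{pr:up}, applied with equal weights, shows that $E(v+f)$ is bounded under LQF. For the actual weights, $|e|\le c_K(v+f)$. Lemma~\ref{lem:stat} and Theorem~\ref{th:opt} then give $C^{FF,N}-C^{*,N}=O(N^{2/3})$.

Suppose that the matching lower bound fails. Along a subsequence there are then limit regimes of full-batch-first policies with $\limsup Ee\le g$. By Proposition~\ref{pr:low}, we may assume that $z$ converges in law to an integrable variable $z_\infty$, and
\[
E\,\frac{((d-p(z)f)^+)^2}{2p(z)}\to0 .
\]
Here $d>0$, because $c_1<c_K$. Let $L$ be large enough that $\epsilon=d/(2p(L))\le1$. On the event $\{z\le L,\ f\le\epsilon\}$ the integrand is at least $d^2/(8p(L))$, so the probability of this event tends to zero. Proposition~\ref{pr:ff} now gives
\[
P(z_\infty\ge L)\ge\limsup_NP(z\ge L)\ge\frac{\kappa d}{2p(L)}\ge\frac{\kappa d}{B(1+L)}
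\]
for all large $L$. This contradicts the integrability of $z_\infty$.

\emph{(b)} Use Proposition~\ref{pr:ff} with $\epsilon=\min(1,\bar c/(2p_0))$ in \eqref{eq:rp}. With Proposition~\ref{pr:rp}, this gives
\[
\liminf_N\frac{C^{FF,N}-C^{RP,N}}{N^{2/3}}\ge\frac{\kappa\epsilon\bar c^{\,2}}{8p_0}.
\]
The right side stays bounded away from zero as $c_1\to0$. By Theorem~\ref{th:opt}, it remains to show that $g-g_0=O(\sqrt{c_1})$.

For $z\ge0$, equation \eqref{eq:hjb} reads
\[
g=\frac{p'}{24}-\delta p+c_1z-\frac{b(c_1)}{2p}.
\]
Average it against the density $24\nu e^{-24\nu z}$ on $[0,\infty)$, where $0<\nu<\delta$. Integration by parts shows that the average of $p'/24$ is at most that of $\nu p$. Since $(\delta-\nu)p+b(c_1)/(2p)\ge\sqrt{2(\delta-\nu)b(c_1)}$,
\[
g\le\frac{c_1}{24\nu}-\sqrt{2(\delta-\nu)b(c_1)} .
\]
Take $\nu=\sqrt{c_1}$ and use $b(c_1)=b(0)-O(c_1)$. \qed

\begin{thebibliography}{99}
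\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{source} S. Kriouile, M. Larranaga and M. Assaad, ``Whittle index policy for multichannel scheduling in queueing systems,'' arXiv:1902.02277, 2019.
\bibitem{kriouile} S. Kriouile, M. Assaad and M. Larranaga, ``Asymptotically optimal delay-aware scheduling in queueing systems,'' arXiv:1807.00352.
\bibitem{weber} R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol. 27, 1990.
\bibitem{gast} N. Gast, B. Gaujal and C. Yan, ``Exponential asymptotic optimality of Whittle index policy,'' \emph{Queueing Syst.}, vol. 104, 2023.
\bibitem{hong24} Y. Hong, Q. Xie, Y. Chen and W. Wang, ``Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption,'' arXiv:2405.17882, 2024.
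\bibitem{hong26} Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132, 2026.
\bibitem{yan} C. Yan, W. Wang and L. Ying, ``Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation,'' 2025.
\bibitem{halfin} S. Halfin and W. Whitt, ``Heavy-traffic limits for queues with many exponential servers,'' \emph{Oper. Res.}, vol. 29, 1981.
\bibitem{atar} R. Atar, A. Mandelbaum and M. Reiman, ``Scheduling a multi class queue with many exponential servers: Asymptotic optimality in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol. 14, 2004.
\bibitem{besbes} O. Besbes, F. Castro and I. Lobel, ``Spatial capacity planning,'' \emph{Oper. Res.}, vol. 70, 2022.
\bibitem{xia} C. Xia, G. Michailidis, N. Bambos and P. Glynn, ``Optimal control of parallel queues with batch service,'' \emph{Probab. Eng. Inform. Sci.}, vol. 16, 2002.
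\bibitem{ata} B. Ata, J. M. Harrison and L. Shepp, ``Drift rate control of a Brownian processing system,'' \emph{Ann. Appl. Probab.}, vol. 15, 2005.
\bibitem{eryilmaz} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol. 72, 2012.
\bibitem{borodin} A. Borodin, P. Diaconis and J. Fulman, ``On adding a list of numbers (and other one-dependent determinantal processes),'' \emph{Bull. Amer. Math. Soc.}, vol. 47, 2010.
\bibitem{massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol. 18, 1990.
\end{thebibliography}
\end{document}
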